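# On the Unimodality of Quasi-Stationary Distributions of the Shiryaev–Roberts Process and Other Processes with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quasi-stationary distribution of the Shiryaev–Roberts diffusion is known to be unimodal. We study the same question when the log-likelihood ratio is a general Lévy process, so that the governing equation is nonlocal. Call a Lévy measure *tilt-unimodal* if it is carried by one half-line, or if some exponential tilt of it has a density that is nonincreasing away from the origin on both sides. For every such measure we prove that the quasi-stationary distribution is unimodal at every threshold, apart from a degenerate range of low thresholds that arises only for processes of bounded variation without negative jumps. We also exhibit a model outside this class in which unimodality fails. The main tool is a three-point inequality for jump operators, and it leads to an exact criterion. A finite jump measure is tilt-unimodal if and only if the principal Dirichlet eigenfunction is unimodal for every bounded interval, every nondegenerate diffusion part, and all positive intensities of the upward and downward jumps. Finally, a Lévy process with a tilt-unimodal Lévy measure has a log-concave quasi-stationary density on every bounded interval, provided it has unbounded variation, or infinite activity and jumps of both signs.

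**Keywords:** Lévy process; Maximum principle; Quasi-stationary distribution; Quickest change-point detection; Shiryaev–Roberts procedure; Unimodality.

## 1. Introduction

This paper concerns the sequential detection of a change in the law of a process with stationary independent increments. Suppose the pre- and post-change laws are distinct and locally equivalent. Under the pre-change law $\mathbb P$, the log-likelihood ratio $(\xi_t)_{t\ge0}$ is a nonzero Lévy process with $\mathbb E e^{\xi_1}=1$, and every such process arises in this way. The Shiryaev–Roberts (SR) statistic and its stopping time are

$$
R_t=e^{\xi_t}\Big(R_0+\int_0^te^{-\xi_s}\,ds\Big),\qquad \mathcal S_A=\inf\{t\ge0:R_t\ge A\},\tag{1.1}
$$

where $A>0$ is the threshold and the headstart $R_0\ge0$ is independent of $\xi$. A probability measure $Q$ on $[0,A)$ is a *quasi-stationary distribution* (QSD), with rate $\lambda\ge0$, if

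$$
\mathbb P_Q(R_t\in\cdot\,,\ \mathcal S_A>t)=e^{-\lambda t}Q(\cdot)\quad\text{for all }t\ge0.\tag{1.2}
$$

The subscript gives the law of $R_0$. The QSD is the equilibrium of a detector that has not yet raised an alarm. It is also the law from which Pollak (1985) draws the headstart of his nearly minimax procedure.

For a change in the drift of Brownian motion, Polunchenko (2017a) expressed the QSD through Whittaker functions and proved that it is unimodal for every $A$. His formulae were later used to prove near-minimaxity (Polunchenko, 2017b) and to measure the distance to the stationary law (Li and Polunchenko, 2020). The unimodality proof reads the sign of the second derivative at a critical point from a differential equation, and counts critical points by the interlacing of zeros of Whittaker functions. When $\xi$ has jumps, the equation at one point involves the whole density, and neither step is available.

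Other approaches to such questions need additional structure. Without a threshold, the stationary law of $R$ is that of $\int_0^\infty e^{\xi_t}dt$. Its shape can be studied through a product factorization (Pardo, Patie and Savov, 2012; Patie and Savov, 2018), but that factorization does not apply to the stopped process. For killed processes, the classical result is the log-concavity theorem of Brascamp and Lieb (1976), which concerns diffusions. The analogues with jumps that we know of treat symmetric stable processes; see Bañuelos, Kulczycki and Méndez-Hernández (2006), Kaleta (2012), and Bañuelos and DeBlassie (2015). The SR process has no such symmetry.

Our aim is a method that needs no formula and no symmetry. We isolate a condition on the Lévy measure, tilt-unimodality, and prove that it makes the QSD of the SR process unimodal at every nondegenerate threshold (Theorem 3.2). The condition holds for all one-sided measures, for all densities that decrease away from the origin, and for all log-concave jump densities. It therefore covers exponential-family changes in the Poisson, gamma, inverse Gaussian, variance gamma, normal inverse Gaussian, CGMY, Kou and Merton models. It cannot be omitted (Theorem 3.3).

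Behind this is a result about general one-dimensional jump-diffusions. Among finite jump measures, tilt-unimodality is exactly what makes principal eigenfunctions unimodal regardless of the interval, the nondegenerate diffusion part, and the two jump intensities (Theorem 3.1). One consequence is the log-concavity of the ground state on an interval for every stable process with jumps of both signs, symmetric or not (Corollary 3.1).

Two older ideas lie behind the proof. Comparing an equation at three points is the device of Korevaar's (1983) concavity maximum principle. Comparing a one-sided convolution equation at a peak and at a trough goes back to the work of Wolfe (1971) and Yamazato (1978) on self-decomposable laws. The inequality that handles jumps in both directions (Lemma 3.1) appears to be new.

Section 2 sets out definitions and two background lemmas. Section 3 contains the main results, and Section 4 concludes. The Appendix proves existence, uniqueness and continuity of the QSD.

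## 2. Preliminaries

A function is *unimodal* if it is nondecreasing up to some point and nonincreasing after it. A distribution is unimodal if its distribution function is convex up to some point and concave after it. These properties are preserved by uniform limits on a compact interval and by weak limits, respectively. We write $|\nu|$ for the total mass of a measure $\nu$.

**Definition 2.1.** A measure on $\mathbb R\setminus\{0\}$ is *tilt-unimodal* if it is carried by one half-line, or if, for some $\theta\in\mathbb R$, it has a density

$$
k(u)=e^{\theta u}k_0(u),\qquad k_0\text{ nondecreasing on }(-\infty,0)\text{ and nonincreasing on }(0,\infty).\tag{2.1}
$$

The class is closed under exponential tilting, reflection, dilation, and multiplication of either half of the measure by a constant. A log-concave density that is positive near $0$ satisfies (2.1), with $\theta$ a supergradient of $\log k$ at $0$.

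Let $D=(l,r)$ be a bounded interval. Let $a>0$, $b$ and $V$ be continuous on $\overline D$, and let $\nu$ be a finite measure. Consider

$$
\mathscr Lf(y)=a(y)f''(y)+b(y)f'(y)+\int[f(y+u)-f(y)]\,\nu(du)-V(y)f(y),\tag{2.2}
$$

acting on functions in $C^2(\overline D)$ that vanish at $l$ and $r$ and are extended by zero.

**Lemma 2.1.** *The operator $\mathscr L$ has exactly one nonnegative eigenfunction $f$ with $\max f=1$. It is positive in $D$, and $f'(l)>0>f'(r)$. If $a,b,V$ converge uniformly, with a positive limit for $a$, and $\nu$ converges weakly, then $f$ converges uniformly to the eigenfunction of the limiting operator.*

We call $f$ the *principal eigenfunction* and write $\mathscr Lf=-\lambda f$.

*Proof.* For large $c$, the maximum principle and Hopf's lemma show that $(c-\mathscr L)^{-1}$ is compact and strongly positive on the $C^1$ functions vanishing at $l$ and $r$. The Krein–Rutman theorem gives the first two claims.

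Evaluating the equation at a maximum of $f$ gives $\lambda\ge\min V$. Also $af''+bf'+(\lambda-|\nu|-\max V)f\le0$, so $\lambda-|\nu|-\max V$ is at most the first Dirichlet eigenvalue of $-a\partial^2-b\partial$. Along a convergent sequence of data, $\lambda$ is therefore bounded, and the equation bounds $f$ in $C^2$. Every subsequential limit is a nonnegative eigenfunction with maximum $1$, and uniqueness identifies it. ∎

Return now to the SR process. The law of $\xi$ is determined by its Gaussian coefficient $\sigma\ge0$ and its Lévy measure $\Pi$ through

$$
\log\mathbb Ee^{z\xi_1}=\frac{\sigma^2}2z(z-1)+\int\big[e^{zu}-1-z(e^u-1)\big]\,\Pi(du),\qquad z\in i\mathbb R.\tag{2.3}
$$

Put $\beta=\int(e^u-1)\,\Pi(du)$ whenever the integral converges absolutely.

Suppose $\xi$ has bounded variation and no negative jumps. Then $0<\beta<\infty$, the drift $1-\beta R$ pulls $R$ toward $1/\beta$, and we set $x_*=1/\beta$. In every other case we set $x_*=0$. A threshold $A>0$ is *admissible* if

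$$
x_*=0,\qquad\text{or}\qquad A>x_*>0\ \text{ and }\ \Pi\big((0,\log(A/x_*))\big)>0 .
$$

The excluded thresholds are degenerate: either the drift alone carries $R$ across $A$, or every jump from $x_*$ raises the alarm.

Write $\overline R_t=\sup_{s\le t}R_s$ and $p(z,t)=\mathbb P_z(R_t<z,\ \overline R_t<A)$.

Suppose for the moment that $\sigma>0$ and that $\Pi$ is finite with compact support. For $0<\varepsilon<A$, consider the forward equation

$$
\frac{\sigma^2}2(x^2q)''-\big((1-\beta x)q\big)'+\int\big[e^{-u}q(xe^{-u})-q(x)\big]\Pi(du)=-\lambda q\tag{2.4}
$$

on $(\varepsilon,A)$, with $q=0$ elsewhere. In terms of $f(y)=q(e^y)$ it reads

$$
\frac{\sigma^2}2f''+\Big(\frac{3\sigma^2}2+\beta-e^{-y}\Big)f'+\int f(y-u)e^{-u}\,\Pi(du)+(\sigma^2+\beta-|\Pi|)f=-\lambda f.\tag{2.5}
$$

By Lemma 2.1 it has a unique positive solution $q_{\varepsilon,A}$ of integral one. Integration by parts shows that $q_{\varepsilon,A}$ is a quasi-stationary density for $R$ killed on leaving $(\varepsilon,A)$.

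**Lemma 2.2.** *Let $A$ be admissible for $\xi$.*

*(a) There is exactly one QSD, $Q_A$. It has no atoms, and its rate satisfies*

$$
e^{-\lambda_At}\ge p(z,t),\qquad 0<z<A,\ t>0.\tag{2.6}
$$

*(b) If $A_j$ is admissible for $\xi^j$, $A_j\to A$, and $\xi^j\to\xi$ in law, then the corresponding QSDs converge weakly to $Q_A$ and their rates converge to $\lambda_A$.*

*(c) If $\sigma>0$ and $\Pi$ is finite with compact support, then $q_{\varepsilon,A}(x)\,dx\to Q_A$ weakly as $\varepsilon\downarrow0$.*

The proof is in the Appendix. It does not use tilt-unimodality.

## 3. The Quasi-Stationary Distribution and Its Shape

We first determine which jump measures force principal eigenfunctions to be unimodal, and then apply the answer to (2.5).

### 3.1. The Exact Criterion

The diffusion term of (2.2) is nonnegative at a trough and nonpositive at a peak. The next lemma gives the comparison needed for the jump term, provided the trough is the lowest one.

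**Lemma 3.1.** *Let $k$ be integrable and satisfy (2.1). Put*

$$
Kf(y)=\int k(z-y)f(z)\,dz,\qquad \rho(y)=\int_0^ye^{-\theta s}\,ds .
$$

*Let $f\ge0$ be continuous with compact support, and let $y_-<y_0<y_+$ satisfy*

1. *$f(y_0)>0$, and $\{f>t\}$ is an interval for every $0<t<f(y_0)$;*
2. *$f(y_-)=\max_{y\le y_0}f(y)$ and $f(y_+)=\max_{y\ge y_0}f(y)$.*

*Define $w_\pm>0$ by $w_-+w_+=1$ and $\rho(y_0)=w_-\rho(y_-)+w_+\rho(y_+)$. Then*

$$
\frac{Kf(y_0)}{f(y_0)}\ \ge\ w_-\frac{Kf(y_-)}{f(y_-)}+w_+\frac{Kf(y_+)}{f(y_+)}.\tag{3.1}
$$

*Proof.* Normalize $f(y_0)=1$, and write $f=f_0+f_-+f_+$ with

$$
f_0=\min(f,1),\qquad f_-=(f-1)^+\mathbf 1_{(-\infty,y_0)},\qquad f_+=(f-1)^+\mathbf 1_{(y_0,\infty)} .
$$

By condition 2, $f(y_\pm)\ge1$ and $f_0+f_\pm\le f(y_\pm)f_0$ everywhere. Hence

$$
\frac{Kf(y_\pm)}{f(y_\pm)}\le Kf_0(y_\pm)+Kf_\mp(y_\pm).\tag{3.2}
$$

Consider the first term on the right. For $c<y<d$,

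$$
\frac{d}{dy}K\mathbf 1_{(c,d)}(y)=e^{-\theta y}\big[e^{\theta c}k_0(c-y)-e^{\theta d}k_0(d-y)\big]\quad\text{a.e.}
$$

The bracket is nonincreasing in $y$, so $K\mathbf 1_{(c,d)}$ is a concave function of $\rho(y)$ on $(c,d)$. Now $f_0=\int_0^1\mathbf 1_{\{f>t\}}\,dt$, and each set $\{f>t\}$ here is an open interval containing $[y_-,y_+]$. Therefore

$$
w_-Kf_0(y_-)+w_+Kf_0(y_+)\le Kf_0(y_0).\tag{3.3}
$$

Consider the second term. By (2.1),

$$
k(z-y_+)\le e^{-\theta(y_+-y_0)}k(z-y_0)\quad(z<y_0),\qquad k(z-y_-)\le e^{-\theta(y_--y_0)}k(z-y_0)\quad(z>y_0).
$$

The definition of the weights gives $w_-e^{-\theta(y_--y_0)}+w_+e^{-\theta(y_+-y_0)}=1$, so each summand is at most $1$. It follows that

$$
w_\pm Kf_\mp(y_\pm)\le Kf_\mp(y_0).\tag{3.4}
$$

Multiply (3.2) by $w_\pm$, add the two inequalities, and apply (3.3) and (3.4). The resulting bound is $Kf_0(y_0)+Kf_-(y_0)+Kf_+(y_0)=Kf(y_0)$. ∎

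For $c_\pm>0$, let $\nu^{c_-,c_+}$ denote $\nu$ multiplied by $c_-$ on $(-\infty,0)$ and by $c_+$ on $(0,\infty)$.

**Theorem 3.1.** *For a finite measure $\nu$ on $\mathbb R\setminus\{0\}$ the following are equivalent.*

*(i) The measure $\nu$ is tilt-unimodal.*

*(ii) For all $c_\pm>0$, every bounded interval $D$, and all continuous $a>0$ and $b$ on $\overline D$, the operator (2.2) with jump measure $\nu^{c_-,c_+}$ and constant $V$ has a unimodal principal eigenfunction.*

*If (2.1) holds with $\theta=0$, the conclusion of (ii) holds for every continuous convex $V$.*

*Proof that (i) implies (ii).* The measure $\nu^{c_-,c_+}$ is again tilt-unimodal, so take $c_\pm=1$. Assume first that (2.1) holds, that $a,b,V$ are smooth, and that

$$
(e^{\theta y}V')'>0\quad\text{on }\overline D.\tag{3.5}
$$

This makes $V$ a strictly convex function of $\rho$.

Suppose also that all critical points of the principal eigenfunction $f$ are nondegenerate. There are then finitely many, because $f'\ne0$ at the endpoints. If $f$ is not unimodal, it has a local minimum in $D$. Let $y_0$ be one at which $f$ is smallest.

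Condition 1 of Lemma 3.1 holds, since a disconnected set $\{f>t\}$ would produce a local minimum of height at most $t$. Choose $y_\pm$ as in condition 2. They are interior local maxima distinct from $y_0$.

At all three points $f'=0$, and $f''(y_0)\ge0\ge f''(y_\pm)$. The eigenvalue equation gives

$$
\frac{Kf(y_0)}{f(y_0)}\le V(y_0)+|\nu|-\lambda,\qquad \frac{Kf(y_\pm)}{f(y_\pm)}\ge V(y_\pm)+|\nu|-\lambda .
$$

By (3.1), $V(y_0)\ge w_-V(y_-)+w_+V(y_+)$. This contradicts (3.5), so $f$ is unimodal.

To remove the nondegeneracy assumption, consider $g=e^{\kappa y}f$. Up to normalization, it is the principal eigenfunction of (2.2) with data

$$
a,\qquad b-2\kappa a,\qquad e^{-\kappa u}\nu(du),\qquad V+\kappa b-\kappa^2a.\tag{3.6}
$$

The new measure satisfies (2.1) with $\theta-\kappa$ in place of $\theta$, and the corresponding form of (3.5) holds for small $\kappa$. By Sard's theorem, for almost every $\kappa$ the number $-\kappa$ is a regular value of the $C^1$ function $f'/f$ on $D$. For such $\kappa$, all critical points of $g$ are nondegenerate. Thus $g$ is unimodal along a sequence $\kappa\to0$, and so is $f$.

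The remaining assumptions are removed by the continuity in Lemma 2.1.

- Continuous $a$ and $b$ are uniform limits of smooth functions.
- A constant $V$ is the limit of $V+\eta\rho^2$ as $\eta\downarrow0$, and these potentials satisfy (3.5).
- When $\theta=0$, a continuous convex $V$ is a uniform limit of smooth potentials with $V''>0$.
- A finite measure on $(0,\infty)$ is a weak limit of measures whose densities are smooth and positive on some $[0,n]$ and zero elsewhere. These satisfy (2.1) for large $\theta$. The negative half-line is symmetric.

This proves (ii) and the last assertion of the theorem.

*Proof that (ii) implies (i).* For $B\subset(0,\infty)$ put $m_\pm(B)=\nu(\pm B)$. We may assume that both measures are nonzero. Fix $D=(0,L)$ and $c_\pm>0$, and set

$$
Kf(y)=\int f(y+u)\,\nu^{c_-,c_+}(du),\qquad \Phi(y)=K\mathbf 1_D(y)=c_-m_-\big((0,y)\big)+c_+m_+\big((0,L-y)\big).
$$

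We claim that there are no points $y_-<y_0<y_+$ in $D$ with

$$
\Phi(y_0)<\min\{\Phi(y_-),\Phi(y_+)\}.\tag{3.7}
$$

Suppose there are. Take $f$ smooth on $\overline D$, positive in $D$, and vanishing with nonzero slope at both ends. Let its only critical points be nondegenerate maxima at $y_\pm$ and a nondegenerate minimum at $y_0$. Such functions can approach $\mathbf 1_D$ pointwise and boundedly, so we can arrange

$$
Kf(y_0)/f(y_0)<\gamma<Kf(y_\pm)/f(y_\pm)
$$

for some constant $\gamma$.

Near the three points, $(\gamma f-Kf)/f''$ is continuous and positive. Extend it to a continuous positive function $a$ on $\overline D$. Put $b=(\gamma f-Kf-af'')/f'$, with $b=0$ at the critical points. This function vanishes near those points, so it is continuous. Then $af''+bf'+Kf=\gamma f$, and $f$ is a principal eigenfunction with two peaks. This contradicts (ii) and proves the claim.

Next we show that, for $h>0$ and Borel sets $B,B'\subset(0,\infty)$,

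$$
m_+(B+h)\,m_-(B'+h)\le m_+(B)\,m_-(B').\tag{3.8}
$$

Both sides are product measures. It therefore suffices to treat $B=(t,t+\delta)$ and $B'=(s,s+\delta)$, where $s,t>0$, $0<\delta<h$, and neither the endpoints nor their translates by $h$ are atoms. Take $L=s+t+h+\delta$. The increments of $\Phi$ across $B'$ and across $B'+h$ are, respectively,

$$
c_-m_-(B')-c_+m_+(B+h)\qquad\text{and}\qquad c_-m_-(B'+h)-c_+m_+(B).
$$

If (3.8) failed, some ratio $c_+/c_-$ would make the first negative and the second positive. That would give (3.7), so (3.8) holds.

Finally, let $\gamma_\pm(h)$ be the least constant with $m_\pm(\cdot+h)\le\gamma_\pm(h)\,m_\pm$. For small $h$ both shifted measures are nonzero. By (3.8), $\gamma_\pm(h)$ are then positive and finite, and $\gamma_+(h)\gamma_-(h)\le1$. Also $\gamma_\pm(2h)\le\gamma_\pm(h)^2$.

For large $n$, the two sequences $2^n\log\gamma_\pm(2^{-n})$ are thus nondecreasing and have a nonpositive sum. They converge to finite limits $\theta_\pm$ with $\theta_++\theta_-\le0$, and

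$$
m_\pm(\cdot+h)\le e^{\theta_\pm h}m_\pm\qquad\text{for all dyadic }h>0 .
$$

Hence $e^{-\theta_\pm t}m_\pm(dt)$ has a concave distribution function, and so a nonincreasing density. Since $\theta_+\le-\theta_-$, condition (2.1) holds with $\theta=\theta_+$. ∎

When the coefficients are constant, the invariance of the criterion under tilting improves unimodality to log-concavity.

To pass to infinite Lévy measures we use the following truncation. If $\Pi$ is one-sided, let $\Pi_j$ be its restriction to $\{1/j\le|u|\le j\}$. Otherwise it has a density (2.1), and we put

$$
\Pi_j(du)=e^{\theta u}\min\{k_0(u),j\}\,\mathbf 1_{\{|u|\le j\}}\,du.\tag{3.9}
$$

In both cases $\Pi_j$ is finite, compactly supported and tilt-unimodal, and $\Pi_j\uparrow\Pi$.

**Corollary 3.1.** *Let $Y$ be a Lévy process with a tilt-unimodal Lévy measure. Suppose it has unbounded variation, or that its Lévy measure is infinite and charges both half-lines. Then $Y$, killed on leaving any bounded open interval $D$, has a quasi-stationary distribution with a log-concave density.*

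*Proof.* Obtain $Y^j$ by truncating the Lévy measure as above and adding $1/j$ to the Gaussian variance, with the linear term of the Lévy–Khintchine exponent fixed. Then $Y^j\to Y$ in law.

The normalized principal eigenfunction $f_j$ of the adjoint generator is a quasi-stationary density for $Y^j$, with some rate $\lambda_j$. The coefficients are constant, so the potential in (3.6) is constant. By Theorem 3.1, $\log f_j(y)+\kappa y$ is unimodal for every real $\kappa$. Choosing $\kappa$ to equalize its values at two given points shows that $\log f_j$ is concave.

The process $Y$ stays uniformly close to any given linear path on $[0,1]$ with positive probability. Indeed, it has a Gaussian part, or arbitrarily small jumps of both signs, or small jumps of one sign with an unbounded compensator. Let $B$ be the closed middle third of $D$. By compactness and weak convergence, there is $c>0$ with the following property for all large $j$: from every point of $B$, the process $Y^j$ survives to time $1$ and is then in $B$ with probability at least $c$. Hence $e^{-\lambda_j}\ge c$.

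Pass to a subsequence along which $f_j\,dy\to Q$ on $\overline D$ and $\lambda_j\to\lambda$. Then $Q\le e^{\lambda}\mathbb P_Q(Y_1\in\cdot)$. The law of $Y_1-Y_0$ has no atoms, because $Y$ has a Gaussian part or an infinite Lévy measure (Sato, 1999, Theorem 27.4). So $Q$ has no atoms.

Consequently, under $\mathbb P_Q$, the supremum and infimum of $Y$ on $[0,t]$ avoid the endpoints of $D$ almost surely. The quasi-stationarity identity therefore passes to the limit. An atomless weak limit of log-concave laws has a log-concave density. ∎

For a stable process with jumps of both signs, the killed semigroup has a bounded, strictly positive kernel. Its quasi-stationary density is then unique and is the ground state of the adjoint generator. Corollary 3.1 shows that this ground state is log-concave.

### 3.2. The Shiryaev–Roberts Process

**Theorem 3.2.** *Let the log-likelihood ratio $\xi$ have any Gaussian coefficient $\sigma\ge0$ and a tilt-unimodal Lévy measure $\Pi$. Then the quasi-stationary distribution $Q_A$ is unimodal for every admissible threshold $A$.*

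*Proof.* Suppose first that $\sigma>0$ and that $\Pi$ is finite with compact support. Equation (2.5) has the form (2.2) on $(\log\varepsilon,\log A)$, with constant $V$. Its jump measure is the reflection of $e^{-u}\Pi(du)$, which is tilt-unimodal.

By Theorem 3.1, $y\mapsto q_{\varepsilon,A}(e^y)$ is unimodal, and hence so is $q_{\varepsilon,A}$. Lemma 2.2(c) shows that $Q_A$ is unimodal.

In general, define $\xi^j$ by (2.3) with Gaussian variance $\sigma^2+1/j$ and the truncated measure $\Pi_j$. Every threshold is admissible for $\xi^j$, and $\xi^j\to\xi$ in law. By Lemma 2.2(b), $Q_A$ is a weak limit of unimodal laws. ∎

The case $\Pi=0$ is the unimodality theorem of Polunchenko (2017a).

The necessity part of Theorem 3.1 uses specially constructed coefficients, so it does not show that the SR process itself can lose unimodality. The next result does.

**Theorem 3.3.** *Let $\sigma=0$ and*

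$$
\Pi(du)=\delta_{-\log2}(du)+\eta\,e^{-2u}\mathbf 1_{\{u>0\}}\,du .
$$

*For every sufficiently small $\eta>0$ there is a threshold $A$ for which $Q_A$ is not unimodal.*

*Proof.* Allow $0\le\eta<1$. All thresholds are admissible, $\beta=(\eta-1)/2<0$, and $|\Pi|-\beta=3/2$.

Differentiate (1.2) at $t=0$ against smooth functions with compact support in $(0,A)$. This gives (2.4) on $(0,A)$ in the sense of distributions. It follows that $Q_A$ has a continuous density $q$ there, and

$$
(1-\beta x)q'(x)=\big(\lambda_A-\tfrac32\big)q(x)+2q(2x)+\eta M(x),\qquad M(x)=x^{-3}\int_0^xz^2q(z)\,dz,\tag{3.10}
$$

where $q=0$ beyond $A$.

On $(A/2,A)$ the term $q(2x)$ vanishes. There $q$ is smooth and solves a first-order linear equation with forcing term $\eta M$. By Lemma 2.2(b), the coefficients, the forcing term and the integral of $q$ over this interval depend continuously on $(\eta,A)$. So do the values of $q$, $q'$ and $M$ at $x_A=3A/4$.

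Let $\eta=0$. Then $q>0$ on $(A/2,A)$. Otherwise $q$ would vanish there, and by (3.10) also on $(A/4,A/2)$, $(A/8,A/4)$, and so on. Thus $q'(x_A)$ has the sign of $\lambda_A-3/2$.

The process $R_t-t$ is a martingale and does not overshoot $A$, so $1/\lambda_A=\mathbb E_{Q_A}\mathcal S_A\le A$. In particular $\lambda_{1/2}\ge2$. On the other hand, (2.6) gives

$$
\limsup_{A\to\infty}\lambda_A\le-t^{-1}\log\mathbb P_z(R_t<z).
$$

For large fixed $z$ the right side tends to $0$ as $t\to\infty$, because $R_t$ converges in law. So $\lambda_{A'}<3/2$ for some $A'>1/2$.

By continuity, for every small $\eta>0$ there is $A_\eta\in(1/2,A')$ at which $q'(x_{A_\eta})=0$. Differentiating (3.10) at this critical point gives

$$
(1-\beta x)\,q''(x)=\frac{\eta}{x}\big(q(x)-3M(x)\big),\qquad x=x_{A_\eta}.\tag{3.11}
$$

Let $A_0$ be any limit point of $A_\eta$ as $\eta\downarrow0$. At $(\eta,A)=(0,A_0)$ we have $q'(x_{A_0})=0$, so $\lambda_{A_0}=3/2$. Equation (3.10) then shows that this limiting density is nondecreasing on $(0,A_0)$ and strictly increasing on $(A_0/4,A_0/2)$. Since $3M(x)$ is an average of $q$ over $(0,x)$, we obtain $q(x_{A_0})>3M(x_{A_0})$.

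The right side of (3.11) is therefore positive for all small $\eta>0$. The density has a strict local minimum at $x_{A_\eta}$, so $Q_{A_\eta}$ is not unimodal. ∎

## 4. Concluding Remarks

The unimodality found by Polunchenko (2017a) does not depend on the explicit solvability of the Brownian model. It uses one feature of the SR process: in logarithmic coordinates, the forward equation (2.5) has a constant zero-order coefficient. Together with the three-point inequality, this gives unimodality for all tilt-unimodal Lévy measures and all admissible thresholds.

The same feature is present for an Ornstein–Uhlenbeck process killed outside a bounded interval, which is the continuous-time two-sided EWMA chart. Theorem 3.1 applies to it directly when the input has a Gaussian part and a finite tilt-unimodal jump measure.

Tilt-unimodality is necessary when the diffusion part and the two jump intensities are allowed to vary. We do not claim that it is necessary for a single SR model, and the classification of individual models outside this class remains open.

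## Appendix A. Proof of Lemma 2.2

We repeatedly use that $R_t$ and $\overline R_t$ are strictly increasing functions of $R_0$.

**Step 1. Three properties of the paths.**

**(P1)** *For $x\in[0,A)$ and $z\in(x_*,A)$, we have $\mathbb P_x(R_t<z,\ \overline R_t<A)>0$ for all $t$ in some interval.*

If $x_*=0$, then $\xi$ has negative jumps, a Gaussian part, or small positive jumps with an unbounded compensator. In each case, for any $\delta,C>0$ and small $t$, the event

$$
\sup_{s\le s'\le t}(\xi_{s'}-\xi_s)<\delta,\qquad \xi_t<-C
$$

has positive probability. On it, $\overline R_t\le(x+t)e^\delta$ and $R_t\le xe^{-C}+te^\delta$.

If $x_*>0$, then $\xi_s$ stays uniformly close to $-\beta s$ on $[0,t]$ with positive probability. The process $R$ then stays close to the solution of $\dot x=1-\beta x$, which converges monotonically to $x_*$. Take $t$ large. This proves (P1).

It follows that every QSD $Q$ charges $[0,z)$ when $z>x_*$. Monotonicity and (1.2) give

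$$
e^{-\lambda t}Q([0,z))\ge Q([0,z))\,p(z,t).
$$

So every QSD satisfies (2.6), since $p(z,t)=0$ for $z\le x_*$. Also every QSD is carried by $[x_*,A)$, because $R_t\ge x_*(1-e^{-\beta t})$ when $x_*>0$.

**(P2)** *If $\sigma=0$, $|\Pi|<\infty$ and $\beta A\ge1$, then $p(z,t)>e^{-|\Pi|t}$ for some $z$ and $t$.*

Fix $z\in(x_*,A)$. Suppose there are negative jumps. A path without positive jumps stays below $A$, and a fixed number of negative jumps just before time $t$ brings it below $z$. Hence $p(z,t)\ge c\,e^{-\Pi((0,\infty))t}$ for $t\ge1$, with $c>0$ independent of $t$. Take $t$ large.

If there are no negative jumps, the jump-free path contributes $e^{-|\Pi|t}$ to $p(z,t)$. By admissibility, $\Pi((0,u_0))>0$ for some $u_0<\log(A/x_*)$. For large $t$, paths whose only jump is smaller than $u_0$ and falls in the middle third of $[0,t]$ contribute a further positive amount.

**(P3)** *Outside the event that $\sigma=0$ and $\xi$ has no jump in $[0,t]$, the law of $R_t$ has no atoms. Moreover, there are $t>0$, $z>x_*$ and an open interval $U$ such that*

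$$
\mathbb P_x(R_t\in B,\ \mathcal S_A>t)>0
$$

*for all $x\in[x_*,z]$ and all $B\subset U$ of positive Lebesgue measure.*

If $\sigma>0$, condition on the jumps and on the Brownian bridge over $[0,t]$. By (1.1), $R_t$ is a smooth function of the Brownian endpoint, with positive derivative.

If $\sigma=0$, fix a compact set of jump sizes that excludes $0$, and suppose such a jump occurs before $t$. Condition on everything except the time $\tau$ of the first one, and let $u$ be its size. Then $\tau$ is uniform on an interval. Moving $\tau$ leaves $\xi_t$ unchanged and changes the integral in (1.1) at rate $(1-e^{-u})e^{-\xi_{\tau-}}$. So $R_t$ is a strictly monotone bi-Lipschitz function of $\tau$. Exhausting the jump sizes by compact sets proves the first claim.

For the second, start from $x_*$ and take $t$ small. If $x_*>0$, choose the set of jump sizes inside $(0,\log(A/x_*))$. With positive probability, $\overline R_t<A$ throughout a compact interval of values of the free variable. The range of $R_t$ over that interval has nonempty interior, which contains the closure of some fixed rational interval $U$ with positive probability. On a smaller event of positive probability, both properties persist for all starting points in some $[x_*,z]$. This proves (P3).

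**Step 2. Limits of QSDs, and existence.**

In the setting of (b), let $Q_j$ be any QSD for $(\xi^j,A_j)$, with rate $\lambda_j$. The processes $\xi^j$ converge in the Skorokhod topology. By (2.6) and the portmanteau theorem,

$$
\liminf_je^{-\lambda_jt}\ge p(z,t).
$$

The rates are thus bounded, by (P1). Pass to a subsequence along which $Q_j\to Q$, a probability measure on $[0,A]$, and $\lambda_j\to\lambda$. With these initial laws, $(R^j_t,\overline R{}^{\,j}_t)\to(R_t,\overline R_t)$ in law for each $t$. Dropping the survival condition in (1.2) gives

$$
Q\le e^{\lambda t}\,\mathbb P_Q(R_t\in\cdot).
$$

Suppose $Q$ has an atom at $x$. By (P3), $\sigma=0$, $|\Pi|<\infty$, and

$$
Q(\{x\})\le e^{(\lambda-|\Pi|)t}\,Q(\{\varphi_{-t}(x)\})\qquad\text{for all }t>0,
$$

where $\varphi$ is the flow of $\dot x=1-\beta x$. There are only countably many atoms, so $x$ must be the fixed point $1/\beta$. Then $\beta A\ge1$ and $\lambda\ge|\Pi|$, contradicting (P2).

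Hence $Q$ has no atoms, and $\mathbb P_Q(\overline R_t=A)=0$ by strict monotonicity in $R_0$. We may now pass to the limit in (1.2), so $Q$ is a QSD with rate $\lambda$. Applied to a constant sequence, this argument shows that no QSD has atoms.

The same reasoning applies to $q_{\varepsilon,A}$ as $\varepsilon\downarrow0$. The rates are bounded because they decrease as the interval grows. Any limit has no atom at $0$, so $\inf_{s\le t}R_s>0$ almost surely and the lower barrier disappears in the limit.

This proves existence when $\sigma>0$ and $\Pi$ is finite with compact support. Every $\xi$ is a limit in law of such processes, so existence holds in general. Parts (b) and (c) will follow from uniqueness.

**Step 3. Uniqueness.**

Let $Q$ be a QSD with rate $\lambda$, and let $P_t$ be the killed semigroup on $[x_*,A)$. The functions $h_t=e^{\lambda t}P_t1$ are nonincreasing in $x$, and $\int h_t\,dQ=1$. Hence $h_t(z)\le1/Q([0,z))$ for $z>x_*$, and

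$$
h_{t+1}(x_*)\le e^\lambda\,\mathbb P_{x_*}(R_1<z)\,h_t(x_*)+e^\lambda/Q([0,z)).
$$

As $z\downarrow x_*$, the probability on the right tends to $0$, unless $x_*>0$ and $\Pi$ is finite. In that case it tends to $e^{-|\Pi|}$, which is less than $e^{-\lambda}$ by (P2). So the coefficient of $h_t(x_*)$ is below $1$ for some $z$, and the $h_t$ are uniformly bounded.

By Helly's theorem, a subsequence of $n^{-1}\int_0^nh_t\,dt$ converges pointwise to a bounded nonincreasing function $h$. Dominated convergence gives $e^{\lambda t}P_th=h$ and $\int h\,dQ=1$. Since $Q$ has no atoms, $h>0$ on some interval $[x_*,z)$. By (P1), $h>0$ everywhere.

Let $Q'$ be another QSD. Integrating $h$ against it shows that its rate is also $\lambda$. The measure $\chi=(Q-Q')^+$ satisfies $e^{\lambda t}\chi P_t\ge\chi$. Both sides give $h$ the same integral, so they are equal. The same holds for $(Q-Q')^-$.

If $Q\ne Q'$, normalizing these two measures produces mutually singular QSDs. But by (P1) and (P3), every QSD charges every subset of $U$ of positive Lebesgue measure, so no two QSDs are mutually singular. Therefore $Q=Q'$. ∎
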